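\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\med}{med}
\newcommand{\eps}{\varepsilon}
\newcommand{\cell}{\mathrm{cell}}
\newcommand{\case}{\mathrm{case}}
\newcommand{\rob}{\mathrm{rob}}
\newcommand{\va}{\mathsf{a}}
\newcommand{\vb}{\mathsf{b}}
\newcommand{\vc}{\mathsf{c}}

\begin{document}

\title{\bf The Detection Threshold for Factors\\
under Cellwise and Casewise Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many covariance estimators for high-dimensional data start by selecting
a number of factors. For clean data with $n$ cases and $p$ variables,
where $p/n\to\gamma$, a factor can be detected when its strength exceeds
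$\sqrt\gamma$, and not when it is below that value. We determine, up to
constant factors, how far worst-case outliers move this threshold.
Replacing a small fraction $\eps$ of the cases moves it by order
$\sqrt{\eps\log(1/\eps)}$, much more than the bias of order $\eps$
familiar from fixed dimensions. Replacing a fraction $\kappa/\sqrt p$ of
the cells moves it by order $\kappa^{1/2}\log^{3/4}(1/\kappa)$ for small
$\kappa$, and by order $\kappa^2$ for large $\kappa$. We construct a
convex version of robust parallel analysis, called cellPA, that attains
these orders in polynomial time when both types of outliers are present.
The matching lower bounds, logarithms included, hold for every method.
They rest on a rigidity property: near the threshold, the influence of a
case on any statistic must be nearly quadratic in a certain score of
that case, and the influence of a cell nearly trilinear.
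\end{abstract}

\section{Introduction}\label{sec:intro}

Deciding how many components to keep is the first step of principal
component analysis, of factor analysis, and of covariance estimators
that combine a low-rank part with a residual part. A popular rule is the
parallel analysis (PA) of \citet{horn1965}, which keeps the components
whose eigenvalues exceed those of pure noise. For clean data its limits
are well understood. In the spiked covariance model of
\citet{johnstone2001} with $p/n\to\gamma$, a factor produces an
eigenvalue that separates from the noise if and only if its strength
exceeds $\sqrt\gamma$ \citep{bbp2005,baik2006}. Below this value no test
detects the factor consistently \citep{onatski2013}. The behavior of PA
in this regime was studied by \citet{dobribanowen2019},
\citet{dobriban2020} and \citet{hong2020}.

Real data may contain outlying cases as well as outlying cells
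\citep{alqallaf2009}, and either type can create a factor or conceal
one. The cellRCov estimator of \citet{centofanti2025} therefore selects
its rank by a robust form of PA, in which the eigenvalues are replaced
by successive differences of a robust objective function. The theory in
that paper is for a fixed dimension and a given rank. This leaves a
basic question open, for their rule and for any other. How strong must a
factor be in order to be told apart from contaminated noise?

Existing error bounds do not answer this question. Under casewise
contamination the minimax error of covariance estimation in operator
norm has order $\sqrt{p/n}+\eps$ \citep{chen2018}. This may suggest a
threshold of $\sqrt\gamma+O(\eps)$, but the constant in front of
$\sqrt{p/n}$ is unspecified, and for worst-case outliers the suggestion
turns out to be wrong. \citet{lounici2023} give operator norm bounds
under random cellwise contamination. For worst-case cells,
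\citet{liu2021} introduced couplings in Hamming distance, and
\citet{diakonikolas2025} showed that a fraction of order $1/\sqrt p$ can
make regression impossible. \citet{cen2026} estimate the number of
factors in the presence of heavy tails and anomalies.

The closest results concern community detection, which has a similar
threshold. \citet{moitra2016} showed that an adversary can move it.
\citet{ding2021}, \citet{ding2023} and \citet{mohanty2024} gave
algorithms that work at any fixed distance above it, provided the
fraction of corrupted edges or nodes is small enough in terms of that
distance. To our knowledge, the order of the tolerable fraction as the
distance tends to zero has not been determined in those models or in the
spiked covariance model.

We determine it for the spiked covariance model, for casewise and
cellwise outliers together. The main novelty is the lower bound. To turn
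pure noise into data that have exactly the distribution of a factor
model of strength about $\sqrt\gamma+\delta$, it suffices to replace a
fraction of order $\delta^2/\log(1/\delta)$ of the cases, or a fraction
of order $\delta^2/(\sqrt p\,\log^{3/2}(1/\delta))$ of the cells. A
convex version of robust PA shows that neither order can be improved.

Section~\ref{sec:method} describes the model and the cellPA method, and
Section~\ref{sec:theo} states the results. Section~\ref{sec:comp}
discusses computation, and Section~\ref{sec:conc} lists what remains
open. All proofs are in the Supplementary Material below.

\section{Methodology}\label{sec:method}

\subsection{A factor model with outliers}

The clean data form an $n\times p$ matrix $X$ whose rows are independent
and normal with mean zero and covariance matrix
\begin{equation}\label{eq:model}
 \Sigma=D\Big(I_p+\sum_{a=1}^k\lambda_a v_av_a^T\Big)D .
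\end{equation}
The positive diagonal matrix $D$, the number of factors $k$, their
strengths $\lambda_1\geqslant\dots\geqslant\lambda_k>0$ and the
orthonormal loading vectors $v_a$ are unknown. We put $\lambda_1=0$ if
$k=0$. A factor carried by a few variables can be erased by overwriting
those variables, so we require the loadings to be spread out, in the
sense that
\begin{equation}\label{eq:spread}
 \frac1p\sum_{j=1}^p\exp(p\,v_{aj}^2/4)\leqslant2 .
\end{equation}
A uniformly distributed unit vector satisfies~\eqref{eq:spread} with
probability tending to one, because the left hand side then converges to
$\sqrt2$.

We fix an integer $K\geqslant2$ and write $\mathcal M(\lambda)$ for the
set of these models with $0\leqslant k\leqslant K$ and all strengths in
$[\lambda,K\lambda]$. Limits are taken as $n\to\infty$ and
$p/n\to\gamma\in(0,\infty)$. The letters $c$ and $C$ denote positive
constants that depend only on $\gamma$ and $K$ and may change from line
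to line. We write $\|\cdot\|$ for the Euclidean or operator norm and
$\|\cdot\|_F$ for the Frobenius norm.

The observed matrix $Y$ is obtained from $X$ by replacing at most
$\eps n$ cases and at most $\eps^{\cell}np$ further cells. As in the
definition of the finite-sample breakdown value, the positions and the
new values are arbitrary and may depend on $X$. They may also be random.
The relevant scale for the cells is
\[
 \eps^{\cell}=\kappa/\sqrt p\,,
\]
and $\eps$ and $\kappa$ stay fixed as $n$ grows. The \emph{risk} of a
rank selector $\widehat k$ is the supremum of $P(\widehat k(Y)\ne k)$
over $\mathcal M(\lambda)$ and over all such contaminations.

\subsection{Parallel analysis for clean data}

Let $\ell_1\geqslant\ell_2\geqslant\dots$ be the eigenvalues of
$D^{-1}X^TXD^{-1}/n$, and let $P_r$ be the projection on its first $r$
eigenvectors. By \citet{baik2006}, for each fixed $r$,
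\begin{equation}\label{eq:bbp}
 \ell_r\;\longrightarrow\;(1+\sqrt\gamma)^2+
 \begin{cases}
 (\lambda_r-\sqrt\gamma)^2/\lambda_r
   &\text{if } r\leqslant k\text{ and }\lambda_r>\sqrt\gamma,\\
 0&\text{otherwise}
 \end{cases}
\end{equation}
in probability. The convergence is uniform over bounded strengths,
because the model can be realized so that a change of at most $\eta$ in
the strengths changes each $\ell_r$ by a factor of at most $1+\eta$.
Classical PA simulates the noise level $(1+\sqrt\gamma)^2$. Like
\citet{dobribanowen2019}, we use its limiting value directly.

\subsection{The cellPA method}\label{sec:cellPA}

The method has a tuning parameter $\omega\in(0,1)$. We put
$b=C_0\sqrt{\log(1/\omega)}$ and let
$\psi_b(x)=\max(-b,\min(x,b))$ be Huber's function. The constants $C_0$
and $C_1$ are those of Section~\ref{app:upper}. There are four steps.
\begin{enumerate}
\item \emph{Standardization and clipping.} Compute
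 $\widehat\sigma_j=\med_i|y_{ij}|/\Phi^{-1}(3/4)$ and
 $z_{ij}=\psi_b(y_{ij}/\widehat\sigma_j)$, with $z_{ij}=0$ if
 $\widehat\sigma_j=0$. Denote the resulting cases by $z_1,\dots,z_n$.
\item \emph{Case weights and cell corrections.} Let $\mathcal C$ be the
 set of pairs $(w,E)$, with $w\in[0,1]^n$ and $E$ an $n\times p$ matrix
 with rows $e_i$, such that
 \[
  \sum_i(1-w_i)\leqslant\eps n,\qquad |e_{ij}|\leqslant2bw_i,\qquad
  \sum_{i,j}|e_{ij}|\leqslant C_1b\,\eps^{\cell}np .
 \]
 The weighted covariance matrix of the corrected cases $z_i-e_i/w_i$ is
 \[
  S(w,E)=\frac1n\sum_{i:\,w_i>0}
  \frac{(w_iz_i-e_i)(w_iz_i-e_i)^T}{w_i}\,.
 \]
\item \emph{Robust eigenvalues.} Let $\nu_r$ be the minimum over
 $\mathcal C$ of the sum of the $r$ largest eigenvalues of $S(w,E)$. Put
 $\nu_0=0$ and $\ell_r^{\rob}=\nu_r-\nu_{r-1}$.
\item \emph{Selection.} Given the smallest strength $\lambda$ to be
 detected, let $\widehat k$ be the number of $r\leqslant K$ with
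 $\ell_r^{\rob}>(1+\sqrt\gamma)^2+(\lambda-\sqrt\gamma)^2/(2\lambda)$.
\end{enumerate}
Defining robust eigenvalues as differences of objective values follows
\citet{centofanti2025}. Choosing case weights that make the top
eigenvalue small is a standard device in robust mean estimation
\citep{diakonikolas2019}, and sparse corrections measured in $\ell_1$
norm are used in robust PCA \citep{candes2011}.

The method also provides a subspace. Let $\mathcal F_r$ be the set of
symmetric matrices $P$ with $0\preceq P\preceq I_p$ and $\tr P=r$. The
function $\tr(PS(w,E))$ is linear in $P$, and it is convex and
continuous on the compact convex set $\mathcal C$. By Ky Fan's formula
and the minimax theorem,
\begin{equation}\label{eq:saddle}
 \nu_r=\min_{(w,E)\in\mathcal C}\ \max_{P\in\mathcal F_r}\tr(PS(w,E))
 =\max_{P\in\mathcal F_r}\ \min_{(w,E)\in\mathcal C}\tr(PS(w,E)).
\end{equation}
We estimate $P_r$ by any maximizer $\widehat P_r$ of the last
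expression.

\section{Large-sample properties}\label{sec:theo}

The displacement of the threshold is described by
\begin{equation}\label{eq:rho}
 \rho=\sqrt{\eps\log(1/\eps)}
 +\sqrt{\kappa\log^{3/2}(2+1/\kappa)}+\kappa^2 ,
\end{equation}
where a term is zero if its $\eps$ or $\kappa$ is zero.

\begin{theorem}\label{thm:main}
There are constants $\eps_0,c,C>0$, depending only on $\gamma$ and $K$,
such that the following holds for all $0\leqslant\eps\leqslant\eps_0$
and $\kappa\geqslant0$ with $\eps+\kappa>0$.
\begin{enumerate}
\item[(a)] If $\lambda\geqslant\sqrt\gamma+C\rho$, the risk of cellPA
 with $\omega=\min(\eps+\kappa,\eps_0)$ tends to zero.
\item[(b)] If $0<\lambda\leqslant\sqrt\gamma+c\rho$, the risk of every
 rank selector is at least $0.49$ for all large $n$. This remains true
 when it is known that $D=I_p$ and $k\in\{0,1\}$.
\end{enumerate}
\end{theorem}

Part (a) follows from the fact that cellPA reproduces the leading
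eigenvalues of the clean sample. It does the same for the principal
subspaces.

\begin{theorem}\label{thm:upper}
There is an absolute constant $\omega_0>0$ with the following property.
Let $0<\omega\leqslant\omega_0$ and $\eps\leqslant\omega$. Consider a
sequence of models~\eqref{eq:model}--\eqref{eq:spread} with
$k\leqslant K$ and bounded $\Lambda:=1+\lambda_1$, and put
\[
 \Delta=\Lambda(\omega+\eps b^2)+\sqrt\Lambda\,\kappa b^3 .
\]
With probability tending to one, it holds for all admissible $Y$ and all
$r\leqslant K$ that
\[
 |\ell_r^{\rob}-\ell_r|\leqslant C\Delta
 \qquad\text{and}\qquad
 (\ell_r-\ell_{r+1})\,\|\widehat P_r-P_r\|_F^2\leqslant C\Delta .
\]
\end{theorem}

Part (b) follows from a bound on the cost of creating a factor. Let
$f\in\mathbb R^n$, $g\in\mathbb R^p$ and $G\in\mathbb R^{n\times p}$
have independent standard normal entries, and put
\begin{equation}\label{eq:Xt}
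 X_t=t\,(np)^{-1/4}fg^T+G .
\end{equation}
Then $X_0$ is pure noise. For $t>0$ and given $g$, the matrix $X_t$
follows~\eqref{eq:model} with $D=I_p$ and one factor, of strength
$t^2\|g\|^2/\sqrt{np}\to t^2\sqrt\gamma$. So the clean threshold is at
$t=1$. Let $W^{\case}(t)$ be the infimum, over all couplings of the laws
of $X_0$ and $X_t$, of the expected number of cases in which the two
matrices differ. Define $W^{\cell}(t)$ in the same way by counting
cells.

\begin{theorem}\label{thm:lower}
There is an absolute constant $L_0$ such that, for every integer
$L\geqslant L_0$ and every $0<t\leqslant1+1/L$,
\[
 \limsup_{n\to\infty}\frac{W^{\case}(t)}{n}
 \leqslant\frac{C}{L^2\log L}\,,\qquad
 \limsup_{n\to\infty}\frac{W^{\cell}(t)}{n\sqrt p}
 \leqslant\frac{C}{L^2\log^{3/2}L}\,.
\]
Moreover, $W^{\cell}(t)\leqslant t(np)^{3/4}$ for all $t$, $n$ and $p$.
\end{theorem}

A coupling can be read in both directions, so the same number of
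replacements that creates a factor also erases one.

The following informal account may help to read these results. By
\eqref{eq:bbp}, a factor of strength $\sqrt\gamma+\delta$ lifts its
eigenvalue only by order $\delta^2$. The influence of a case on that
eigenvalue is quadratic in the score of the case, so the $\eps n$ most
extreme cases account for order $\eps\log(1/\eps)$. Equating the two
gives the first term of~\eqref{eq:rho}. In fixed dimension one would
remove the logarithm by switching to a statistic with a bounded
influence function. Near the threshold this does not help. We show in
Section~\ref{app:lower} that, for any statistic, the influence of a case
as a function of a suitable normal score is within $O(\sqrt\delta)$ of a
quadratic in $L^2$. It must then follow this quadratic out to scores of
order $\sqrt{\log(1/\delta)}$, so boundedness forces the quadratic to be
small. For a cell the quadratic is replaced by the product of a row
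score, a column score and the noise in the cell. This gives the power
$3/2$.

\section{Computation and tuning}\label{sec:comp}

The value $\nu_r$ is the minimum of $r\mu+\tr Q$ over
$(w,E)\in\mathcal C$, real $\mu$, and symmetric matrices
$Q,T_1,\dots,T_n$ that satisfy
\[
 Q\succeq0,\qquad Q+\mu I_p\succeq\frac1n\sum_iT_i,\qquad
 \begin{pmatrix}T_i&w_iz_i-e_i\\(w_iz_i-e_i)^T&w_i\end{pmatrix}
 \succeq0 .
\]
This is a semidefinite program of polynomial size. The proof of
Theorem~\ref{thm:main}(a) tolerates an additive error $\omega$ in
$\nu_r$, so cellPA runs in polynomial time and needs no starting value.
The inputs $\eps$ and $\kappa$ only have to be upper bounds on the
contamination. Because of the first step, the result does not depend on
the units of the variables.

\section{Conclusions}\label{sec:conc}

Worst-case outliers move the detection threshold for a factor by order
$\rho$, and a convex version of robust parallel analysis attains this
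order. Near the clean threshold the displacement grows like the square
root of the contamination, times a logarithmic factor that no method can
avoid.

The constants $c$ and $C$ in Theorem~\ref{thm:main} do not match, and we
have not studied the finite-sample performance of cellPA. Our model has
a known center, no missing cells, and factors of comparable strength.
Finally, the lower bound uses outliers that depend on the clean data.
Outliers generated independently of the clean data, as in the models of
\citet{alqallaf2009}, are covered by the upper bound, but they may allow
a lower threshold.

\clearpage
\appendix
\begin{center}\Large Supplementary Material\end{center}
\numberwithin{equation}{section}

\section{Accuracy of the robust eigenvalues}\label{app:upper}

We work under the assumptions of Theorem~\ref{thm:upper}, with $C_0$
sufficiently large in terms of $K$. By scale equivariance we may take
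$D=I_p$. Let $\mathcal G$ be the set of cases that were not replaced as
a whole. Scalar functions act on matrices entry by entry. By
\eqref{eq:bbp} we have $\ell_1\leqslant C\Lambda$ with probability
tending to one.

\begin{proposition}\label{prop:clip}
There is an absolute constant $C_1$ such that, with probability tending
to one, for every admissible $Y$ there is a matrix $X^\circ$ with
entries in $[-b,b]$ and
\[
 \sum_{i\in\mathcal G}\sum_j|z_{ij}-x^\circ_{ij}|
 \leqslant C_1b\,\eps^{\cell}np,\qquad
 \|X^\circ-X\|\leqslant C\omega\sqrt{\Lambda n}\,.
\]
\end{proposition}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:clip}}]
Let $n\eps_j$ be the number of replaced cells of column $j$ in the cases
of $\mathcal G$, so that $\sum_j\eps_j\leqslant\eps^{\cell}p$. By
\eqref{eq:spread} we have $v_{aj}^2\leqslant4\log(2p)/p$, so all columns
of $X$ have variance $1+o(1)$. The median of the $|y_{ij}|$ lies between
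the empirical quantiles of the $|x_{ij}|$ at levels
$1/2\pm(\eps+\eps_j+1/n)$. Apply the Dvoretzky--Kiefer--Wolfowitz
inequality and a union bound over $j$. With probability tending to one,
\[
 |1/\widehat\sigma_j-1|\leqslant C_2(\omega+\eps_j)
 \quad\text{for all $j$ with }\eps_j\leqslant1/10,
\]
where $C_2$ is absolute. The interval $I=[1-C_2\omega,1+C_2\omega]$ is
contained in $[1/2,2]$ if $\omega_0$ is small. Let $d_j$ be the point of
$I$ closest to $1/\widehat\sigma_j$ if $\eps_j\leqslant1/10$, and let
$d_j=1$ otherwise. Put $x_{ij}^\circ=\psi_b(d_jx_{ij})$.

For $\alpha>0$ and $d\geqslant1/2$ we have
$|\psi_b(\alpha x)-\psi_b(dx)|\leqslant2b|\alpha-d|$. So a column with
$\eps_j\leqslant1/10$ contributes at most $2bn\eps_j+2bnC_2\eps_j$ to
the sum in the proposition. Any other column contributes at most
$2bn\leqslant20bn\eps_j$. This proves the first bound.

For the second bound write $X=\Theta+G$, where $\Theta$ is the factor
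part and $G$ is independent standard normal noise. With probability
tending to one, $\max|\theta_{ij}|\leqslant1$ and
$\|\Theta\|_F\leqslant C\sqrt{\Lambda n}$. We condition on such a
$\Theta$, which makes the entries of $X$ independent. Let $\zeta$ be
standard normal and let $h$ be odd with $|h(x)|\leqslant|x|$. The
function $\theta\mapsto\E h(\theta+\zeta)$ vanishes at zero and has
derivative $\E[\zeta h(\theta+\zeta)]$. Therefore
\begin{equation}\label{eq:mean}
 \|\E h(X)\|\leqslant\|\Theta\|_F
 \sup_{|\theta|\leqslant1}\big(\E h(\theta+\zeta)^2\big)^{1/2}.
\end{equation}

First take $h(x)=x-\psi_b(x)$. For large $C_0$ we have
$\E h(\theta+\zeta)^4\leqslant\omega^4$ whenever $|\theta|\leqslant1$.
\citet{latala2005} proved that a matrix $B$ with independent centered
entries satisfies
\[
 \E\|B\|\leqslant C\Big[\max_i\Big(\sum_j\E B_{ij}^2\Big)^{1/2}
 +\max_j\Big(\sum_i\E B_{ij}^2\Big)^{1/2}
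 +\Big(\sum_{i,j}\E B_{ij}^4\Big)^{1/4}\Big].
\]
Hence $\E\|h(X)-\E h(X)\|\leqslant C\omega\sqrt n$. This norm is a
1-Lipschitz function of $G$, so its variance is at most one. With
\eqref{eq:mean} we get
$\|X-\psi_b(X)\|\leqslant C\omega\sqrt{\Lambda n}$ with probability
tending to one.

Next take $h_s(x)=x\,1\{|sx|<b\}$ for $s\in I$. Then
$x_{ij}^\circ-\psi_b(x_{ij})=\int_1^{d_j}h_s(x_{ij})\,ds$. For a unit
vector $u$, the $j$-th entry of $u^T(X^\circ-\psi_b(X))$ is thus at most
$\int_I|(u^Th_s(X))_j|\,ds$ in absolute value. Whatever the $d_j$ are,
Minkowski's inequality gives
\[
 \|X^\circ-\psi_b(X)\|\leqslant\int_I\|h_s(X)\|\,ds .
\]
The entries of $h_s(X)-\E h_s(X)$ are independent and centered, with
sub-Gaussian norms bounded by an absolute constant. So this matrix has
norm at most $C\sqrt n$ except with probability $2e^{-n}$
\citep[Theorem~4.4.5]{vershynin2018}. By~\eqref{eq:mean},
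$\|\E h_s(X)\|\leqslant C\sqrt{\Lambda n}$. Since always
$\|h_s(X)\|\leqslant2b\sqrt{np}$, the expectation of
$\int_I(\|h_s(X)\|-C\sqrt{\Lambda n})_+\,ds$ tends to zero. As $I$ has
length $2C_2\omega$, the second bound follows.
\end{proof}

\begin{proposition}\label{prop:flat}
Let $u$ and $v$ be the $a$-th left and right singular vectors of $X$,
where $a\leqslant K$. Put $\widetilde u=\psi_{b/\sqrt n}(u)$ and
$\widetilde v=\psi_{b/\sqrt p}(v)$. With probability tending to one,
$\|u-\widetilde u\|\leqslant\omega$ and
$\|v-\widetilde v\|\leqslant\omega$.
\end{proposition}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:flat}}]
We have $y^21\{|y|>\beta\}\leqslant8e^{y^2/4}e^{-\beta^2/8}$. So a
vector satisfying~\eqref{eq:spread} is within distance
$4e^{-\beta^2/16}$ of the cube $[-\beta/\sqrt p,\beta/\sqrt p]^p$.

Give the pair $(u,v)$ a random sign. The law of $X$ is invariant under
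right multiplication by orthogonal matrices that fix $v_1,\dots,v_k$.
Hence $v$ is a linear combination, with coefficients in $[-1,1]$, of
$v_1,\dots,v_k$ and a vector that is uniform on the unit sphere of their
orthogonal complement. The latter is within $o_P(1)$ of a uniform unit
vector of $\mathbb R^p$. Taking $\beta=b/(K+1)$, the distance from $v$
to $[-b/\sqrt p,b/\sqrt p]^p$ is at most
$4(K+1)e^{-\beta^2/16}+o_P(1)$. This distance equals
$\|v-\widetilde v\|$, and the first term is at most $\omega/2$ for large
$C_0$. The law of $X$ is also invariant under left multiplication by
orthogonal matrices. So $u$ is uniform on the sphere, and the same
argument applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
We work on the events of the two propositions. Put
$w_i^*=1\{i\in\mathcal G\}$ and $e_i^*=w_i^*(z_i-x_i^\circ)$. By
Proposition~\ref{prop:clip} we have $(w^*,E^*)\in\mathcal C$ and
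\begin{equation}\label{eq:oracle}
 S(w^*,E^*)\preceq\frac1n(X^\circ)^TX^\circ
 \preceq\frac1nX^TX+C\Lambda\omega I_p .
\end{equation}
Thus $\nu_r\leqslant\ell_1+\dots+\ell_r+C\Delta$.

For the reverse inequality take any $(w,E)\in\mathcal C$ and write
$S=S(w,E)$. Fix $a\leqslant r$, take $\widetilde u$ and $\widetilde v$
from Proposition~\ref{prop:flat}, and put
$q=\sqrt{n\ell_a}\,\widetilde u$. Since $Xv=\sqrt{n\ell_a}\,u$,
\[
 |q_i|\leqslant\sqrt{\ell_a}\,b,\qquad
 |\widetilde v_j|\leqslant b/\sqrt p,\qquad
 \|X^\circ\widetilde v-q\|\leqslant C\omega\sqrt{\Lambda n}\,.
\]
Drop the cases outside $\mathcal G$, and apply the inequality
$m^2/w_i\geqslant2q_im-w_iq_i^2$ to the others. This gives
\begin{align*}
 \widetilde v^TS\widetilde v
 &\geqslant\frac1n\sum_{i\in\mathcal G}
   \big[2q_i(w_iz_i-e_i)^T\widetilde v-w_iq_i^2\big]\\
 &\geqslant\frac1n\sum_{i\in\mathcal G}
   w_i\big[2q_i(x_i^\circ)^T\widetilde v-q_i^2\big]
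   -\frac2n\cdot\sqrt{\ell_a}\,b\cdot\frac b{\sqrt p}
    \cdot2C_1b\,\kappa n\sqrt p\\
 &\geqslant\frac1n\sum_{i\in\mathcal G}w_iq_i^2
   -C\Lambda\omega-C\sqrt\Lambda\,\kappa b^3 .
\end{align*}
The total weight missing from the last sum is at most $2\eps n$, so its
term is at least $\ell_a(\|\widetilde u\|^2-2\eps b^2)$. Hence
$\widetilde v^TS\widetilde v\geqslant\ell_a-C\Delta$.

Collect the vectors $\widetilde v$ for $a=1,\dots,r$ in a matrix
$\widetilde V$. Then $\|\widetilde V\|^2\leqslant1+C\omega$, and the sum
of the $r$ largest eigenvalues of $S$ is at least
$\tr(\widetilde V^TS\widetilde V)/\|\widetilde V\|^2$. It follows that
$\nu_r\geqslant\ell_1+\dots+\ell_r-C\Delta$. Taking differences proves
the first claim.

By~\eqref{eq:saddle} we have $\tr(\widehat P_rS(w^*,E^*))\geqslant\nu_r$.
With~\eqref{eq:oracle} this yields
$\tr((P_r-\widehat P_r)X^TX/n)\leqslant C\Delta$. We conclude as in
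\citet{vu2013}. Put
$\eta=\tr(P_r(I_p-\widehat P_r))=\tr((I_p-P_r)\widehat P_r)$. The
trace just bounded is at least $(\ell_r-\ell_{r+1})\eta$, and
$\|\widehat P_r-P_r\|_F^2\leqslant2\eta$.
\end{proof}

\section{The cost of creating a factor}\label{app:lower}

We treat cases and cells together and call them \emph{units}. Their
number is $M=n$ in the casewise setting and $M=np$ in the cellwise
setting, and $W$ stands for $W^{\case}$ or $W^{\cell}$.

The number of units in which two matrices differ is a bounded, lower
semicontinuous metric. The Kantorovich--Rubinstein theorem
\citep[Theorem~1.14]{villani2003} therefore gives
\begin{equation}\label{eq:dual}
 W(t)=\sup_T\ \big\{\E T(X_t)-\E T(X_0)\big\},
\end{equation}
where $T$ ranges over the measurable statistics that change by at most
one when one unit is replaced. Such a $T$ is bounded. The constraint on
$T$ is preserved by convolution with a narrow normal density, and by
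averaging over permutations of the rows and of the columns. Both laws
in~\eqref{eq:dual} have densities and are invariant under these
permutations. So we may restrict the supremum to permutation invariant,
smooth $T$ with bounded derivatives. Fix such a $T$ for each $n$.

View the rows and columns as the vertices of a complete bipartite graph
whose edges are the cells. Edge $ij$ carries the variable $G_{ij}$. A
vertex $\va$ carries the variable $\xi_{\va}$, which is $f_i$ for row
$i$ and $g_j$ for column $j$. For fixed $t>0$ we regard $F=T(X_t)$ as a
function of the independent normal variables $(\xi,G)$ and expand it in
orthonormal Hermite monomials $h$. We write $\He_d$ for the monic
Hermite polynomial of degree $d$, so $\He_2(x)=x^2-1$.

Let $|h|$ be the number of units whose $G$-variables occur in $h$. The
\emph{influence} of a unit is $F$ minus the average of $F$ over the
$G$-variables of that unit. It is bounded by one in absolute value, and
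its expansion consists of the terms of $F$ that involve the unit.
Summing the second moments of the influences gives
\begin{equation}\label{eq:energy}
 \sum_h|h|\,(\E[Fh])^2\leqslant M .
\end{equation}
So $F$ has little weight on monomials that involve many units. The same
mechanism underlies superconcentration \citep{chatterjee2014}.

Suppose that the edges of $h$ cover $r\geqslant1$ rows and $s\geqslant1$
columns, and that $h$ involves no other vertices. We put
\[
 A(h)=\E[Fh]\,\sqrt{n^rp^s/M}\,.
\]
Relabeling produces at least $\binom nr\binom ps$ distinct monomials
with the same coefficient, so~\eqref{eq:energy} gives $A(h)=O(1)$ for
fixed $r$ and $s$.

All paths below are self-avoiding. For a path $\pi$ let $G_\pi$ be the
product of its edge variables. If $\pi$ has ends $\va$ and $\vb$, put
$A(\pi)=A(\xi_{\va}\xi_{\vb}G_\pi)$. Write $A_1=A_1(t)$ for the value at
a single edge. By~\eqref{eq:energy} and Gaussian integration by parts,
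\begin{equation}\label{eq:deriv}
 |A_1|\leqslant1,\qquad
 \frac d{dt}\E T(X_t)=(np)^{-1/4}\sum_{i,j}\E[Ff_ig_jG_{ij}]
 =(np)^{1/4}\sqrt M\,A_1 .
\end{equation}
The next result uses that $F$ depends on $(\xi,G)$ only through $X_t$.
It says that a statistic that reacts to $t$ must put weight on paths of
every length.

\begin{proposition}\label{prop:path}
Let $\pi$ be a path with a fixed number $l$ of edges, covering $r$ rows
and $s$ columns. Then
$A(\pi)=t^{-(l-1)}\gamma^{(r-s)/4}A_1+o(1)$.
\end{proposition}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:path}}]
Put $\tau=t(np)^{-1/4}$, and let $\pi$ have ends $\va$ and $\vb$. From
\eqref{eq:Xt},
\[
 \frac{\partial F}{\partial\xi_{\vb}}
 =\tau\sum_{\vc}\xi_{\vc}\,\frac{\partial F}{\partial G_{\vb\vc}}\,,
\]
where $\vc$ runs over the $N\in\{n,p\}$ vertices on the side opposite to
$\vb$. Integrating by parts, first in $\xi_{\vb}$ and then in
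$G_{\vb\vc}$, we obtain
\[
 \E[F\xi_{\va}\xi_{\vb}G_\pi]=\tau\sum_{\vc}
 \E\Big[F\xi_{\va}\xi_{\vc}\Big(G_{\vb\vc}G_\pi
 -\frac{\partial G_\pi}{\partial G_{\vb\vc}}\Big)\Big].
\]
For the $N-O(1)$ vertices $\vc$ outside $\pi$, the expectation is the
coefficient of the path $\pi^+$ obtained by appending $\vc$. For each of
the $O(1)$ remaining $\vc$, the polynomial multiplying $F$ is a bounded
combination of at most two Hermite monomials, whose edges cover exactly
the vertices of $\pi$. These have $A(h)=O(1)$. Multiplying by
$\sqrt{n^rp^s/M}$ gives
\[
 A(\pi)=\tau\sqrt N\,(1+o(1))\,A(\pi^+)+O(\tau).
\]
Here $\tau\to0$, $\tau\sqrt n\to t\gamma^{-1/4}$ and
$\tau\sqrt p\to t\gamma^{1/4}$. The claim follows by induction on $l$.
\end{proof}

We now construct the scores. Fix an integer $L$, and call row 1 and
column 1 the \emph{roots}. A \emph{row leg} is a path that starts at
row 1, avoids column 1, and has $2m$ edges for some $L<m\leqslant2L$. It
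ends at a row. A \emph{column leg} is defined with rows and columns
exchanged. A leg $\pi$ with $2m$ edges and final vertex $\va$ gets the
weight
\[
 L^{-1/2}(np)^{-m/2}\,\xi_{\va}G_\pi .
\]
Let $U_{d,d'}$ be the sum of the products of these weights, over all
ordered tuples of $d$ row legs and $d'$ column legs that share no vertex
other than the roots. The row score is $Z=U_{1,0}$ and the column score
is $Z'=U_{0,1}$. None of these variables involves $G_{11}$.

Sums over self-avoiding paths are a standard tool for reaching spectral
thresholds \citep{hopkins2017}. The next result is an instance of the
calculus of tree diagrams described by \citet{jones2024}, and we include
its proof for completeness.

\begin{proposition}\label{prop:wick}
The vector $(Z,Z',G_{11})$ converges to a standard normal vector, with
all its moments. For fixed $d$ and $d'$ we have
$\E U_{d,d'}^2\to d!\,d'!$ and
$\E\big(U_{d,d'}-\He_d(Z)\He_{d'}(Z')\big)^2\to0$.
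\end{proposition}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:wick}}]
Expand the expectation of a fixed product of variables $U_{d,d'}$ as a
sum over tuples of legs. Group the tuples by the lengths of their legs
and by the pattern of coincidences among their vertices. There are
finitely many groups. A group contributes zero unless every edge that
occurs lies in at least two legs, and then the same holds for every
non-root vertex. If the non-root vertex $\va$ lies in $\mu_{\va}$ legs,
the group contributes $O(\prod_{\va}n^{1-\mu_{\va}/2})$. So only groups
with all $\mu_{\va}=2$ matter in the limit.

In such a group the legs are equal in pairs. Indeed, the first edge of a
leg $\pi$ lies in another leg $\pi'$. It contains a root, so it is also
the first edge of $\pi'$. Its other endpoint lies in no third leg. Hence
if either leg continues, the other one must continue along the same
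edge. Repeating this argument gives $\pi=\pi'$.

There are $(1+o(1))(np)^m$ legs with $2m$ edges at each root. After
summing over the $L$ values of $m$, each pair thus contributes a factor
$1+o(1)$. The limit is therefore the number of pairings that match row
legs with row legs and column legs with column legs, with no pair inside
a single factor $U_{d,d'}$. By Wick's formula for Hermite polynomials,
this is the expectation of the same product with each $U_{d,d'}$
replaced by $\He_d(\zeta)\He_{d'}(\zeta')$, for independent standard
normal $\zeta$ and $\zeta'$. Since $G_{11}$ is independent of all these
variables, the claims follow.
\end{proof}

We can now prove the rigidity property and draw its consequence for
$A_1$. Two legs joined at their root form a path, in which the root can
no longer be recognized. In the other configurations it can be
recognized, and then~\eqref{eq:energy} forces their coefficients to be
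small.

\begin{proposition}\label{prop:rigid}
Let $L\geqslant L_0$ and $0<t\leqslant1+1/L$. Then
$\limsup_n|A_1(t)|\leqslant C/(L\log^\alpha L)$, where $\alpha=1$ in the
casewise setting and $\alpha=3/2$ in the cellwise setting.
\end{proposition}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:rigid}}]
Let $J$ be the influence of case 1 or of cell $(1,1)$, so that
$|J|\leqslant1$ and $\E J=0$. Pass to a subsequence along which
$A_1\to A_\infty$, where $|A_\infty|$ is the upper limit in question,
and along which $(J,Z,Z',G_{11})$ converges in distribution to some
$(J_\infty,\zeta,\zeta',\zeta'')$. By Proposition~\ref{prop:wick} the
last three variables are independent and standard normal, and all mixed
moments converge. Note also that $t^{-l}\geqslant e^{-8}$ for
$0\leqslant l\leqslant8L$.

\medskip\noindent\emph{Casewise setting.}
Put $\chi=\E[J_\infty\mid\zeta]$, so that $|\chi|\leqslant1$ and
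$\E\chi=0$. For $d\geqslant1$ every monomial of $U_{d,0}$ involves
case 1, so $\E[JU_{d,0}]=\E[FU_{d,0}]$. Proposition~\ref{prop:wick} now
gives
\[
 \E[\chi\He_d(\zeta)]=\lim\E[FU_{d,0}] .
\]
Let $\beta=\E[\chi\He_2(\zeta)]/2$. Two row legs with $2m$ and $2m'$
edges that meet only at the root form a path with $m+m'+1$ rows and
$m+m'$ columns. There are $(1+o(1))(np)^{m+m'}$ such pairs, and $M=n$.
By Proposition~\ref{prop:path},
\begin{equation}\label{eq:beta}
 2\beta=\frac{\gamma^{1/4}A_\infty}{L}
 \sum_{m,m'=L+1}^{2L}t^{-(2m+2m'-1)},
 \qquad\text{so}\qquad|\beta|\geqslant cL|A_\infty| .
\end{equation}

Now let $d\notin\{0,2\}$. Let $U^{(i)}_{d,0}$ be the copy of $U_{d,0}$
obtained by exchanging rows 1 and $i$. By permutation invariance all
copies have the same inner product with $F$. A monomial of
$U^{(i)}_{d,0}$ determines both $d$ and $i$. Indeed, $d$ is its number
of $\xi$-factors. If $d\geqslant3$, row $i$ is the only vertex of degree
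above two, and if $d=1$ it is the end without a $\xi$-factor. So the
$U^{(i)}_{d,0}$ are mutually orthogonal. All their monomials have
$|h|\geqslant L$. Bessel's inequality and~\eqref{eq:energy} give
\[
 n\sum_d\frac{(\E[FU_{d,0}])^2}{\E U_{d,0}^2}
 \leqslant\sum_{|h|\geqslant L}(\E[Fh])^2\leqslant\frac nL
\]
for any finite set of $d\notin\{0,2\}$. Let $n\to\infty$ and use the
completeness of the Hermite polynomials. We obtain
\begin{equation}\label{eq:rigid1}
 \E\big(\chi-\beta(\zeta^2-1)\big)^2\leqslant1/L .
\end{equation}
Choose $x$ with $P(\zeta>x)=1/L$. Given $\zeta>x$, the conditional mean
of $|\chi-\beta(\zeta^2-1)|$ is at most one, by~\eqref{eq:rigid1} and
the Cauchy--Schwarz inequality. Since $|\chi|\leqslant1$, it follows
that $|\beta|(x^2-1)\leqslant2$. For $L\geqslant L_0$ we have
$x^2-1\geqslant\log L$, and~\eqref{eq:beta} gives the claim.

\medskip\noindent\emph{Cellwise setting.}
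Let $\chi$ be the part of $\E[J_\infty\mid\zeta,\zeta',\zeta'']$ that is
odd in $\zeta$ and odd in $\zeta'$. It is a signed average of four
values, so $|\chi|\leqslant1$. Its Hermite coefficients are indexed by
triples $(d,d',d'')$ with $d$ and $d'$ odd. Those with $d''=0$ vanish,
because $J$ averages to zero over $G_{11}$. For $d''\geqslant1$ we get
as before
\[
 \E[\chi\He_d(\zeta)\He_{d'}(\zeta')\He_{d''}(\zeta'')]
 =\lim\E[FU_{d,d'}\He_{d''}(G_{11})] .
\]
Let $\beta$ be this value for the triple $(1,1,1)$. A row leg, the edge
$(1,1)$ and a disjoint column leg form a path with $m+m'+1$ rows and as
many columns. Since $M=np$, Proposition~\ref{prop:path} gives
\[
 \beta=\frac{A_\infty}{L}\sum_{m,m'=L+1}^{2L}t^{-(2m+2m')},
 \qquad\text{so}\qquad|\beta|\geqslant cL|A_\infty| .
\]

For each other triple with $d,d'$ odd and $d''\geqslant1$, form the $np$
copies of $U_{d,d'}\He_{d''}(G_{11})$ obtained by exchanging rows 1 and
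$i$ and columns 1 and $j$. Each of their monomials is supported on a
tree, and it determines the triple and the cell $(i,j)$. To see this,
note that $d$ and $d'$ are the numbers of leaves that are rows and
columns, and that $d''$ is the highest degree of an edge variable.
\begin{itemize}
\item If $d''\geqslant2$, then $(i,j)$ is the only edge whose variable
 has degree above one.
\item If $d''=1$ and $d\geqslant3$, then row $i$ is the only row of
 degree above two. Among its edges, only $(i,j)$ leads towards a leaf
 that is a column.
\item If $d''=1$ and $d'\geqslant3$, the same holds with rows and
 columns exchanged.
\end{itemize}
So all these copies are mutually orthogonal, and their monomials have
$|h|\geqslant L$. Bessel's inequality and~\eqref{eq:energy} with $M=np$
now give
\begin{equation}\label{eq:rigid2}
 \E\big(\chi-\beta\,\zeta\zeta'\zeta''\big)^2\leqslant1/L .
\end{equation}
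Choose $x$ with $P(\zeta>x)=L^{-1/3}$. The event that $\zeta$, $\zeta'$
and $\zeta''$ all exceed $x$ has probability $1/L$. Conditioning on it
as before yields $|\beta|x^3\leqslant2$. For $L\geqslant L_0$ we have
$x\geqslant\frac12\sqrt{\log L}$, which completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
For each $n$ choose a smooth invariant $T$ that attains the supremum in
\eqref{eq:dual} up to a given $\eta>0$. By~\eqref{eq:deriv},
\[
 W(t)\leqslant\eta+(np)^{1/4}\sqrt M\int_0^t|A_1(t')|\,dt' .
\]
Since $|A_1|\leqslant1$ and $\eta$ is arbitrary, this proves
$W^{\cell}(t)\leqslant t(np)^{3/4}$.

For $t'\leqslant1$, Proposition~\ref{prop:rigid} applies with
arbitrarily large $L$, so $A_1(t')\to0$. The rest of the range of
integration has length at most $1/L$. By the reverse Fatou lemma, the
upper limit of the integral is at most $C/(L^2\log^\alpha L)$. Finally,
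$(np)^{1/4}\sqrt M$ is at most $Cn$ in the casewise setting and at most
$Cn\sqrt p$ in the cellwise setting.
\end{proof}

\section{The detection threshold}\label{app:main}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
(a) Take $\eps_0\leqslant\min(\omega_0,1/e)$ and any sequence of models
in $\mathcal M(\lambda)$. By~\eqref{eq:bbp}, the $\ell_r$ with
$r\leqslant k$ lie above the cutoff of cellPA and the others lie below
it, in both cases by at least
$(\lambda-\sqrt\gamma)^2/(2\lambda)-o_P(1)$. We have
$\Lambda\leqslant C\lambda$. Also
$\eps b^2\leqslant C\eps\log(1/\eps)$, because $\omega\geqslant\eps$. By
Theorem~\ref{thm:upper} it therefore suffices that
\begin{equation}\label{eq:suff}
 \frac{(\lambda-\sqrt\gamma)^2}{\lambda}>
 C_3\Big[\lambda\big(\omega+\eps\log(1/\eps)\big)
 +\sqrt\lambda\,\kappa b^3\Big]
\end{equation}
for a constant $C_3$ that does not depend on $\eps_0$. Fix $\eps_0$ so
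small that $C_3(\eps_0+\eps_0\log(1/\eps_0))\leqslant1/8$. Since
$\omega\geqslant\min(\kappa,\eps_0)$, we have
$\kappa b^3\leqslant C\kappa\log^{3/2}(2+1/\kappa)$.

If $\lambda\leqslant2\sqrt\gamma$, the right hand side of
\eqref{eq:suff} is at most $C\rho^2$. So~\eqref{eq:suff} holds when
$\lambda-\sqrt\gamma$ exceeds a large multiple of $\rho$. If
$\lambda>2\sqrt\gamma$, the left hand side is at least $\lambda/4$, and
it suffices that $\lambda>C\kappa^2\log^3(2+1/\kappa)$. This again holds
when $\lambda$ exceeds a large multiple of $\rho$, because
$\kappa^2\log^3(2+1/\kappa)\leqslant C\rho$.

\medskip\noindent
(b) Call $t>0$ \emph{reachable} if, for all large $n$,
\[
 W^{\case}(t)\leqslant\eps n/200\qquad\text{or}\qquad
 W^{\cell}(t)\leqslant\kappa n\sqrt p/200 .
\]
Theorem~\ref{thm:lower} provides three ranges of reachable values.
\begin{itemize}
\item If $\eps>0$, take $L=\lceil C_4/\sqrt{\eps\log(1/\eps)}\rceil$
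 with a large constant $C_4$. Then $L\geqslant L_0$ and
 $\log L\geqslant\frac14\log(1/\eps)$. So every
 $t\leqslant1+c\sqrt{\eps\log(1/\eps)}$ is reachable.
\item If $\kappa>0$, put $\kappa'=\min(\kappa,1)$ and take
 $L=\lceil C_4/(\kappa'\log^{3/2}(2+1/\kappa'))^{1/2}\rceil$. Then
 $L\geqslant L_0$ and $\log L\geqslant\frac14\log(2+1/\kappa')$. So
 every $t\leqslant1+c(\kappa'\log^{3/2}(2+1/\kappa'))^{1/2}$ is
 reachable.
\item By the last claim of Theorem~\ref{thm:lower}, every $t\leqslant c\kappa$ is reachable.
\end{itemize}
For $\kappa\leqslant1$ the last term of~\eqref{eq:rho} is at most a
constant times the middle term. For $\kappa>1$ the middle term is at
most $C\kappa^2$, and the last two ranges cover all $t$ with
$t^2\leqslant1+c\kappa^2$. Hence there is a constant $c_1>0$ such that
every $t$ with $t^2\leqslant1+c_1\rho$ is reachable.

Suppose that $\lambda\leqslant\sqrt\gamma\,(1+c_1\rho/2)$. Choose a
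reachable $t$ with $\lambda<t^2\sqrt\gamma<2\lambda$. With probability
tending to one, the vector $g$ in~\eqref{eq:Xt} defines a one-factor
model in $\mathcal M(\lambda)$. So a selector $\widehat k$ with risk
$R_n$ satisfies
\[
 P\big(\widehat k(X_t)\ne1\big)\leqslant R_n+o(1).
\]
By Markov's inequality there is a coupling under which, with probability
at least $0.99$, $X_t$ is an admissible contamination of $X_0$. Given
clean noise $X_0$, draw $X_t$ from this coupling. Put $Y=X_t$ if that is
admissible, and $Y=X_0$ otherwise. The true number of factors is zero,
so
\[
 R_n\geqslant P\big(\widehat k(Y)\ne0\big)
 \geqslant P\big(\widehat k(X_t)=1\big)-0.01
 \geqslant0.99-R_n-o(1).
\]
Thus $R_n\geqslant0.49$ for all large $n$.
\end{proof}

\begin{thebibliography}{}

\bibitem[Alqallaf et~al.(2009)]{alqallaf2009}
Alqallaf, F., S.~Van~Aelst, V.~J. Yohai, and R.~H. Zamar (2009).
Propagation of outliers in multivariate data.
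{\em The Annals of Statistics\/}~{\em 37}, 311--331.

\bibitem[Baik et~al.(2005)]{bbp2005}
Baik, J., G.~Ben~Arous, and S.~P\'ech\'e (2005).
Phase transition of the largest eigenvalue for nonnull complex sample
covariance matrices.
{\em The Annals of Probability\/}~{\em 33}, 1643--1697.

\bibitem[Baik and Silverstein(2006)]{baik2006}
Baik, J. and J.~W. Silverstein (2006).
Eigenvalues of large sample covariance matrices of spiked population
models. {\em Journal of Multivariate Analysis\/}~{\em 97}, 1382--1408.

\bibitem[Cand\`es et~al.(2011)]{candes2011}
Cand\`es, E.~J., X.~Li, Y.~Ma, and J.~Wright (2011).
Robust principal component analysis?
{\em Journal of the ACM\/}~{\em 58\/}(3), Article 11.

\bibitem[Cen et~al.(2026)]{cen2026}
Cen, Z., H.~Yan, and H.~Cho (2026).
Divide-and-conquer is tail- and anomaly-robust: Factor model estimation
without moment constraints. arXiv:2611.10358.

\bibitem[Centofanti et~al.(2025)]{centofanti2025}
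Centofanti, F., M.~Hubert, and P.~J. Rousseeuw (2025).
Cellwise and casewise robust covariance in high dimensions.
arXiv:2505.19925.

\bibitem[Chatterjee(2014)]{chatterjee2014}
Chatterjee, S. (2014).
{\em Superconcentration and Related Topics}. Springer.

\bibitem[Chen et~al.(2018)]{chen2018}
Chen, M., C.~Gao, and Z.~Ren (2018).
Robust covariance and scatter matrix estimation under Huber's
contamination model.
{\em The Annals of Statistics\/}~{\em 46}, 1932--1960.

\bibitem[Diakonikolas et~al.(2025)]{diakonikolas2025}
Diakonikolas, I., J.~Diakonikolas, D.~M. Kane, J.~C.~H. Lee, and
T.~Pittas (2025).
Linear regression under missing or corrupted coordinates.
arXiv:2509.19242.

\bibitem[Diakonikolas et~al.(2019)]{diakonikolas2019}
Diakonikolas, I., G.~Kamath, D.~Kane, J.~Li, A.~Moitra, and A.~Stewart
(2019). Robust estimators in high-dimensions without the computational
intractability. {\em SIAM Journal on Computing\/}~{\em 48}, 742--864.

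\bibitem[Ding et~al.(2023)]{ding2023}
Ding, J., T.~d'Orsi, Y.~Hua, and D.~Steurer (2023).
Reaching Kesten--Stigum threshold in the stochastic block model under
node corruptions. In {\em Conference on Learning Theory}.

\bibitem[Ding et~al.(2021)]{ding2021}
Ding, J., T.~d'Orsi, R.~Nasser, and D.~Steurer (2021).
Robust recovery for stochastic block models.
In {\em IEEE Symposium on Foundations of Computer Science}.

\bibitem[Dobriban(2020)]{dobriban2020}
Dobriban, E. (2020). Permutation methods for factor analysis and PCA.
{\em The Annals of Statistics\/}~{\em 48}, 2824--2847.

\bibitem[Dobriban and Owen(2019)]{dobribanowen2019}
Dobriban, E. and A.~B. Owen (2019).
Deterministic parallel analysis: An improved method for selecting
factors and principal components.
{\em Journal of the Royal Statistical Society Series B\/}~{\em 81},
163--183.

\bibitem[Hong et~al.(2020)]{hong2020}
Hong, D., Y.~Sheng, and E.~Dobriban (2020).
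Selecting the number of components in PCA via random signflips.
arXiv:2012.02985.

\bibitem[Hopkins and Steurer(2017)]{hopkins2017}
Hopkins, S.~B. and D.~Steurer (2017).
Efficient Bayesian estimation from few samples: Community detection and
related problems.
In {\em IEEE Symposium on Foundations of Computer Science}.

\bibitem[Horn(1965)]{horn1965}
Horn, J.~L. (1965).
A rationale and test for the number of factors in factor analysis.
{\em Psychometrika\/}~{\em 30}, 179--185.

\bibitem[Johnstone(2001)]{johnstone2001}
Johnstone, I.~M. (2001).
On the distribution of the largest eigenvalue in principal components
analysis. {\em The Annals of Statistics\/}~{\em 29}, 295--327.

\bibitem[Jones and Pesenti(2024)]{jones2024}
Jones, C. and L.~Pesenti (2024).
Fourier analysis of iterative algorithms. arXiv:2404.07881.

\bibitem[Lata{\l}a(2005)]{latala2005}
Lata{\l}a, R. (2005). Some estimates of norms of random matrices.
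{\em Proceedings of the American Mathematical Society\/}~{\em 133},
1273--1282.

\bibitem[Liu et~al.(2021)]{liu2021}
Liu, Z., J.~Park, T.~Rekatsinas, and C.~Tzamos (2021).
On robust mean estimation under coordinate-level corruption.
In {\em International Conference on Machine Learning}.

\bibitem[Lounici and Pacreau(2023)]{lounici2023}
Lounici, K. and G.~Pacreau (2023).
Robust covariance estimation with missing values and cell-wise
contamination. arXiv:2306.00752.

\bibitem[Mohanty et~al.(2024)]{mohanty2024}
Mohanty, S., P.~Raghavendra, and D.~X. Wu (2024).
Robust recovery for stochastic block models, simplified and generalized.
In {\em ACM Symposium on Theory of Computing}.

\bibitem[Moitra et~al.(2016)]{moitra2016}
Moitra, A., W.~Perry, and A.~S. Wein (2016).
How robust are reconstruction thresholds for community detection?
In {\em ACM Symposium on Theory of Computing}.

\bibitem[Onatski et~al.(2013)]{onatski2013}
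Onatski, A., M.~J. Moreira, and M.~Hallin (2013).
Asymptotic power of sphericity tests for high-dimensional data.
{\em The Annals of Statistics\/}~{\em 41}, 1204--1231.

\bibitem[Vershynin(2018)]{vershynin2018}
Vershynin, R. (2018).
{\em High-Dimensional Probability}. Cambridge University Press.

\bibitem[Villani(2003)]{villani2003}
Villani, C. (2003).
{\em Topics in Optimal Transportation}. American Mathematical Society.

\bibitem[Vu et~al.(2013)]{vu2013}
Vu, V.~Q., J.~Cho, J.~Lei, and K.~Rohe (2013).
Fantope projection and selection: A near-optimal convex relaxation of
sparse PCA. In {\em Advances in Neural Information Processing Systems}.

\end{thebibliography}
\end{document}
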